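\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_n}
\newcommand{\dd}{\,\mathrm{d}}

\title{Signal detection via Phi-divergences:\\ short proofs through the Hellinger metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Summary:} Ditzhaus proved that the $\Phi$-divergence tests of Jager and Wellner behave like the higher criticism test for every real value of their parameter. They share its limit under the null, a criterion for complete detection and a criterion for having no power. We give short proofs of these three statements. The passage from higher criticism to the whole family under the null needs only Doob's maximal inequality. Both power statements come from the triangle inequality for the Hellinger distance. Together with Hardy's inequality this shows that the family has no power against any contiguous i.i.d.\ alternative, so the further conditions imposed so far can be dropped. The optimality of the family for general sparse mixtures and for dense exponential families follows.
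\end{abstract}

\section{Introduction}

Large data sets from genomics or astronomy often consist almost entirely of noise, and the first question is whether they contain anything else, see the survey \cite{DJ15}. In the usual model one observes an i.i.d.\ sample $X_{n,1},\dots,X_{n,n}$ from
\[
Q_n=(1-\varepsilon_n)P_0+\varepsilon_n\mu_n .
\]
Here the noise distribution $P_0$ is continuous and known, while the signal distribution $\mu_n$ and the signal probability $\varepsilon_n$ are unknown. The task is to test
\[
\mathcal H_{0,n}:\varepsilon_n=0\quad\text{versus}\quad\mathcal H_{1,n}:\varepsilon_n>0 .
\]
As in \cite{D}, signals are assumed to be rare, i.e.\ $\varepsilon_n\to0$. Limits refer to $n\to\infty$.

For normal location mixtures Ingster \cite{I} found the detection boundary, which divides the parameters for which both error probabilities can tend to $0$ from those for which no test beats guessing. Donoho and Jin \cite{DJ04} proved that Tukey's higher criticism test succeeds in the whole detectable area, and wider model classes were treated in \cite{CJJ,CW,DJa}. Jager and Wellner \cite{JW} embedded this test and the one of Berk and Jones \cite{BJ} into a family of statistics $S_n(s)$. They obtained the null limit and the optimality in the normal model for $s\in[-1,2]$. The main result of Ditzhaus \cite{D} covers all $s\in\R$ and general mixtures. It has three parts: the null limit, complete detection and absence of power (Theorems 2.1, 3.1 and 3.2 there; we use the numbering of the arXiv version of March 2018).

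We prove all three parts by a simpler route.
\begin{enumerate}[(i)]
\item For the null limit, \cite{D} combines a third order expansion, the ratio limit theorems of Chang \cite{C} and Wellner \cite{W}, and versions of the Eicker--Jaeschke theorem for restricted ranges. We use Doob's inequality and the plain Eicker--Jaeschke theorem.
\item For complete detection, \cite{D} passes to subsequences, distinguishes several cases and imports an estimate of Ditzhaus and Janssen \cite{DJa}. We use the triangle inequality and the variance of a binomial variable.
\item For the absence of power, \cite{D} quotes the higher criticism case from \cite{DJa}. Both papers assume mutual contiguity and a condition involving four auxiliary sequences. We give a direct proof under one-sided contiguity alone. The additional tool is Hardy's inequality.
\end{enumerate}
The Eicker--Jaeschke theorem of 1979, stated in \eqref{eq:EJ}, is the only limit theorem quoted in these three proofs. It concerns the higher criticism statistic under the null and is also the starting point of \cite{JW,D}.

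Several ingredients are borrowed. The comparison of $S_n(s)$ with $S_n(2)$ on a central range is the strategy of \cite{JW,D}, and \cite{JW} points out the Hellinger form of $S_n(1/2)$. D\"umbgen and Wellner \cite{DW} study penalized versions of these statistics. They use reverse martingale bounds on blocks, an inequality of the type \eqref{eq:comp}, and a power criterion similar to \eqref{eq:crit}, see (K.4) and Lemma 4.1 in their 2014 version for $s=1$. Discarding a range of arguments under the null, and then under the alternative by contiguity, is done in \cite{DJa,D}. Lockhart \cite{L} showed earlier that the variance weighted Kolmogorov--Smirnov test has efficiency $0$ against the usual contiguous alternatives. To our knowledge, what is new is the treatment of both power statements by one triangle inequality, and the choice of the discarded range by Hardy's inequality, which covers all contiguous alternatives.

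Section \ref{sec:null} defines the statistics and states their null limit. Section \ref{sec:alt} contains the two power theorems, and Section \ref{sec:appl} derives the optimality theorems of \cite{D} from them. After a short discussion in Section \ref{sec:disc}, all proofs are given in Section \ref{sec:proofs}.

\section{The test family and its limit under the null}\label{sec:null}

\subsection{The test statistics}

We work with $p$-values, see Remark \ref{rem:p}. Thus $P_0$ is the uniform distribution and $\mu_n$ is an arbitrary distribution on $(0,1)$. Let $\F$ be the empirical distribution function and let $J_n=[X_{1:n},X_{n:n})$ be the interval between the smallest and the largest observation. For $s\in\R$ define $\phi_s$ on $(0,\infty)$ by
\[
\phi_s(1)=\phi_s'(1)=0,\qquad \phi_s''(y)=y^{s-2}.
\]
For $s\ne0,1$ this means $\phi_s(y)=(1-s+sy-y^s)/(s(1-s))$. For $u,v\in(0,1)$ put
\[
K_s(u,v)=v\,\phi_s\Bigl(\frac uv\Bigr)+(1-v)\,\phi_s\Bigl(\frac{1-u}{1-v}\Bigr),
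\qquad S_n(s)=\sup_{x\in J_n}K_s(\F(x),x).
\]
We need two members explicitly. Both make sense for $u\in[0,1]$:
\[
K_2(u,v)=\frac{(u-v)^2}{2v(1-v)},\qquad
K_{1/2}(u,v)=2(\sqrt u-\sqrt v)^2+2(\sqrt{1-u}-\sqrt{1-v})^2 .
\]

\begin{remark}\label{rem:p}
For a general continuous noise distribution function $F_0$, the statistic of \cite{D} is $\sup_{x\in J_n}K_s(\F(x),F_0(x))$. Its definition presupposes that the $p$-values $F_0(X_{n,i})$ lie in $(0,1)$. It is never smaller than the statistic computed from the $p$-values, as one sees by taking $x=\max\{y:F_0(y)\le v\}$. The two agree unless an observation falls into a closed interval on which $F_0$ is constant. This event has probability $0$ under the null and $o(1)$ under contiguous alternatives. Hence all theorems below carry over to general $F_0$.
\end{remark}

\subsection{Limit distribution under the null}

Set
\[
l_n=\log\log n,\qquad r_n=l_n+\tfrac12\log l_n-\tfrac12\log(4\pi),
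\]
and let $Y$ have the distribution function $x\mapsto\exp(-4e^{-x})$. The theorem of Eicker \cite{E} and Jaeschke \cite{J}, see also \cite[Section 16.1]{SW}, states that under the null
\begin{equation}\label{eq:EJ}
Y_n=\sqrt{2l_n}\,\sup_{0<x<1}\frac{\sqrt n\,|\F(x)-x|}{\sqrt{x(1-x)}}-l_n-r_n\overset{\mathrm d}{\longrightarrow}Y .
\end{equation}

\begin{theorem}\label{thm:null}
Let $s\in\R$. Under $\mathcal H_{0,n}$ we have $nS_n(s)-r_n=Y_n+o_P(1)$ and therefore
\begin{equation}\label{eq:limit}
nS_n(s)-r_n\overset{\mathrm d}{\longrightarrow}Y .
\end{equation}
\end{theorem}

\section{Asymptotic power under the alternative}\label{sec:alt}

The function $\sqrt{K_{1/2}(u,v)}$ is a metric on $[0,1]$, being $\sqrt2$ times the Euclidean distance between $(\sqrt u,\sqrt{1-u})$ and $(\sqrt v,\sqrt{1-v})$. Let $G_n$ be the distribution function of $Q_n$. The points $\F(x)$, $G_n(x)$ and $x$ form a triangle with the rescaled side lengths
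\begin{gather*}
A_n(x)=\sqrt{nK_{1/2}(\F(x),x)},\qquad A_n^*(x)=\sqrt{nK_{1/2}(\F(x),G_n(x))},\\
\Delta_n(x)=\sqrt{nK_{1/2}(G_n(x),x)} .
\end{gather*}
The first is observed, the second is the sampling error and the third is a deterministic drift. Our tool is
\begin{equation}\label{eq:tri}
|A_n-A_n^*|\le\Delta_n\le A_n+A_n^* .
\end{equation}
The right inequality will give complete detection, and the left one absence of power. Following \cite{DJa,D}, we define
\[
H_n(v)=\frac{\sqrt n\,\varepsilon_n}{\sqrt v}\Bigl(|\mu_n(0,v]-v|+|\mu_n(1-v,1)-v|\Bigr),\qquad v\in(0,\tfrac12].
\]

\begin{theorem}[Complete detection]\label{thm:full}
Let $v_n\in(0,1/2]$ satisfy $nv_n\to\infty$. Assume that $H_n(v_n)/l_n\to\infty$ or, more generally, that
\begin{equation}\label{eq:crit}
l_n^{-1}\min\bigl\{H_n(v_n)^2,\ \sqrt{nv_n}\,H_n(v_n)\bigr\}\to\infty .
\end{equation}
Then, for every $s\in\R$, both $nS_n(s)/l_n$ and $nS_n(s)-r_n$ tend to $\infty$ in $Q_n^n$-probability.
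\end{theorem}

In this situation both error probabilities of the test $\varphi_n(s)=\mathbf 1\{nS_n(s)>2l_n\}$ tend to $0$, the first one by Theorem \ref{thm:null}. We say that $\varphi_n(s)$ \emph{separates} the hypotheses.

Recall that $Q_n^n$ is \emph{contiguous} to $P_0^n$ if every sequence of events whose $P_0^n$-probabilities tend to $0$ also has $Q_n^n$-probabilities tending to $0$.

\begin{theorem}[No power]\label{thm:no}
Let $Q_n$ be any distributions on $(0,1)$ such that $Q_n^n$ is contiguous to $P_0^n$. Then \eqref{eq:limit} holds under $Q_n^n$ for every $s\in\R$.
\end{theorem}

Since $Y$ has a continuous distribution, the convergence of the distribution functions in \eqref{eq:limit} is uniform. So the error probabilities of $\mathbf 1\{S_n(s)>c_n\}$ add up to $1+o(1)$, whatever the critical values $c_n$ are. Theorem 3.2 of \cite{D} is the special case in which contiguity is mutual and $\sqrt{l_n}\,H_n\to0$ uniformly on two suitable intervals.

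\section{Application}\label{sec:appl}

In this section $\mu_n$ has a density $m_n$. We write $e_n$ for the smallest sum of the two error probabilities among all tests of $P_0^n$ against $Q_n^n$.

\subsection{The sparse mixtures of Cai and Wu}

Let $\varepsilon_n=n^{-\beta}$ with $\beta\in(1/2,1]$. Theorems 4.3 and 4.5 of \cite{D} extend the results of \cite{CW} for general and for normal noise, respectively. They differ only in how a tail probability is parametrized, so we treat them together. Let $Z$ be standard normal, fix $q\in\{1,2\}$ and put
\begin{align*}
q=1:&\quad u_n(t)=n^{-t}, && t\ge t_n=\log2/\log n,\\
q=2:&\quad u_n(t)=P\bigl(Z>t\sqrt{2\log n}\bigr), && t\ge t_n=0 .
\end{align*}
With $\bar m_n(x)=\max\{m_n(x),m_n(1-x)\}$ define, for $t\ge t_n$,
\[
h_n(t)=\log\bar m_n(u_n(t)),\qquad
\psi_n(t)=\frac{h_n(t)}{\log n}-t^q+\frac{1+\min\{t^q,1\}}2 .
\]

\begin{theorem}\label{thm:sparse}
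Let $\beta^*\in\R$ be such that for every $\delta>0$
\begin{gather}
\liminf_{n\to\infty}\operatorname{Leb}\{t\ge t_n:\psi_n(t)\ge\beta^*-\delta\}>0,\label{eq:low}\\
\psi_n\le\beta^*+\delta\quad\text{a.e.\ for all large }n.\label{eq:up}
\end{gather}
Assume that one of the following holds for some $M\ge1$:
\begin{enumerate}[(i)]
\item $h_n/\log n$ converges uniformly on $[M,\infty)$ to a real-valued function.
\item There are $\lambda_n>0$ with $\lambda_nn^\kappa\to\infty$ for all $\kappa>0$ such that, for every $\delta>0$ and all large $n$, we have $\psi_n(t)\le\beta^*+\delta-\lambda_nt^q/\log n$ for a.e.\ $t\ge M$.
\end{enumerate}
If $\beta<\beta^*$, then $\varphi_n(s)$ separates the hypotheses for every $s\in\R$. If $\beta>\beta^*$, then $e_n\to1$.
\end{theorem}

The case $q=1$ is Theorem 4.3 of \cite{D}. The hypotheses of Theorem 4.5 there imply ours with $q=2$, because then $h_n(t)$ is the larger of the log-likelihood ratios at the points $\pm t\sqrt{2\log n}$. Concrete models satisfying these hypotheses can be found in \cite{CW,D}.

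\subsection{Dense exponential family}

Let $T:(0,1)\to\R$ have variance $\sigma^2\in(0,\infty)$ under $P_0$, and let $C(\vartheta)e^{\vartheta T}$ be a probability density for every $\vartheta\ge0$. The following is Theorem 4.6 of \cite{D}.

\begin{theorem}\label{thm:dense}
Let $\varepsilon_n=n^{-\beta}$ with $\beta\in(0,1/2)$, and let $m_n=C(\vartheta_n)e^{\vartheta_nT}$ with $\vartheta_n=n^{-r}$, $r>0$. Fix $s\in\R$.
\begin{enumerate}[(a)]
\item If $r<1/2-\beta$, then $\varphi_n(s)$ separates the hypotheses.
\item If $r=1/2-\beta$, then $e_n\to2P(Z>\sigma/2)$, but the error probabilities of any tests $\mathbf 1\{S_n(s)>c_n\}$ add up to $1+o(1)$.
\item If $r>1/2-\beta$, then $e_n\to1$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

The proof of Theorem \ref{thm:no} explains why the family is powerless on the detection boundary. The statistic is a maximum over about $\log n$ dyadic blocks, and no collection of $o(l_n^2)$ of them matters. On the remaining blocks a drift of size $o(l_n^{-1/2})$ does not matter either. Under contiguity the squared drifts of all blocks have a bounded sum, so too few blocks carry a noticeable drift. Jager and Wellner \cite[Section 6, Problem 4]{JW} asked for a contiguity theory of the statistics $S_n(s)$. Theorem \ref{thm:no} shows that for i.i.d.\ alternatives the limit is always the null limit.

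Contiguity cannot be weakened to boundedness of $\sqrt n$ times the Hellinger distance between $P_0$ and $Q_n$. For example, let $\varepsilon_n=1/n$ and let $\mu_n$ be uniform on $(0,n^{-2})$. With probability tending to $1-e^{-1}$ the sample contains a signal, and then $nS_n(2)$ is at least of order $n$.

\section{Proofs}\label{sec:proofs}

We begin with a deterministic and a probabilistic lemma. Put
\[
\rho(u,v)=\max\Bigl\{\Bigl|\log\frac uv\Bigr|,\ \Bigl|\log\frac{1-u}{1-v}\Bigr|\Bigr\}.
\]

\begin{lemma}\label{lem:det}
For every $s\in\R$ there is $\gamma_s>0$ such that on $(0,1)^2$
\begin{gather}
e^{-|s-2|\rho}K_2\le K_s\le e^{|s-2|\rho}K_2,\label{eq:comp}\\
K_s\ge\gamma_sK_{1/2}.\label{eq:dom}
\end{gather}
Moreover, $K_{1/2}\le4K_2$ on $[0,1]\times(0,1)$.
\end{lemma}

\begin{proof}
It suffices to compare the functions $\phi_s$. By Taylor's theorem $\phi_s(y)=z^{s-2}\phi_2(y)$ for some $z$ between $1$ and $y$. This gives \eqref{eq:comp} and bounds $\phi_s/\phi_{1/2}$ away from $0$ on $[1/2,2]\setminus\{1\}$. Now recall that $\phi_{1/2}(y)=2(\sqrt y-1)^2$. For $y\le1/2$ we have $\phi_s(y)\ge\phi_s(1/2)$ and $\phi_{1/2}(y)\le2$. For $y\ge2$ we have $\phi_s(y)\ge(y-1)\phi_s(2)$ by convexity, and $\phi_{1/2}(y)\le2(y-1)$. This proves \eqref{eq:dom}. The last claim follows from $|\sqrt y-1|\le|y-1|$.
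\end{proof}

Let $a_j=2^j/n$ for $j\ge0$ and $a_{-1}=0$. We partition $(0,1)$ into the \emph{blocks}
\[
B_j=\{x\in(0,1):a_{j-1}<\min\{x,1-x\}\le a_j\},\qquad j\ge0 .
\]
A supremum over the empty set is $0$. Let $I_n=[l_n^3/n,\,1-l_n^3/n]$.

\begin{lemma}\label{lem:prob}
Under $\mathcal H_{0,n}$ the following hold.
\begin{enumerate}[(a)]
\item If $E_n$ is a nonrandom union of at most $N_n\ge1$ blocks, then $\sup_{x\in E_n}nK_2(\F(x),x)=O_P(\sqrt{N_n})$.
\item $\sup_{x\in J_n}\rho(\F(x),x)=O_P(1)$ and $\sup_{x\in I_n}\rho(\F(x),x)=O_P(l_n^{-3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the observations above $y$, the other $n\F(y)$ observations are independent and uniform on $(0,y)$. Hence $R(x)=\F(x)/x$ is a martingale with mean $1$ as $x$ decreases. The fourth central moment of the binomial variable $n\F(a)$ is at most $na+3(na)^2$. So Doob's maximal inequality gives, for $t>0$ and $a\ge1/n$,
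\begin{equation}\label{eq:doob}
P\Bigl(\sup_{0<x<1}R(x)>t\Bigr)\le\frac1t,\qquad
P\Bigl(\sup_{a\le x<1}|R(x)-1|>t\Bigr)\le\frac4{(na)^2t^4}.
\end{equation}
The mirrored bounds hold for $(1-\F(x))/(1-x)$. It is therefore enough to consider $x\le1/2$ in (a), and $|\log R(x)|$ in (b).

(a) For $x\le1/2$ we have $nK_2(\F(x),x)\le nx(R(x)-1)^2$. On the left half of $B_0$ this is uniformly $O_P(1)$ by the first bound in \eqref{eq:doob}. On the left half of $B_j$, $j\ge1$, it is at most $2na_{j-1}(R(x)-1)^2$. By the second bound its supremum there exceeds $t$ with probability at most $16/t^2$. Sum over the blocks.

(b) The claim about $I_n$ is the second bound with $a=l_n^3/n$. On $J_n$ the first bound controls $R$ from above. If $R(x)<1/t$ for some $x\in J_n$ and $t\ge2$, then $x>t\F(x)\ge t/n$ and $|R(x)-1|>1/2$. By the second bound this has probability at most $64/t^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
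All divergences in this proof are evaluated at $(\F(x),x)$. By \eqref{eq:EJ},
\[
V_n=\sup_{0<x<1}nK_2=\frac{(l_n+r_n+Y_n)^2}{4l_n}=r_n+Y_n+\frac{(r_n-l_n+Y_n)^2}{4l_n}=r_n+Y_n+o_P(1).
\]
The set $(0,1)\setminus I_n$ is covered by $O(\log l_n)$ blocks, so the supremum of $nK_2$ over it is $o_P(l_n)$ by Lemma \ref{lem:prob}(a). Now \eqref{eq:comp} and Lemma \ref{lem:prob}(b) give
\[
\sup_{J_n\setminus I_n}nK_s=o_P(l_n),\qquad
\sup_{I_n}nK_s=\bigl(1+O_P(l_n^{-3/2})\bigr)\sup_{I_n}nK_2 .
\]
Moreover, $P(I_n\not\subset J_n)\le2\exp(-l_n^3)\to0$. Since $V_n/l_n\to1$ in probability, the suprema defining $V_n$ and $nS_n(s)$ both equal the suprema over $I_n$ with probability tending to $1$. Thus $nS_n(s)=V_n+O_P(l_n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Let $p_n$ be that one of $Q_n(0,v_n]$ and $Q_n(1-v_n,1)$ which is farther from $v_n$, and let $x_n=v_n$ or $x_n=1-v_n$ accordingly. Then $\delta_n=|p_n-v_n|\ge\frac12H_n(v_n)\sqrt{v_n/n}$, and so
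\[
\Delta_n(x_n)^2\ge2n(\sqrt{p_n}-\sqrt{v_n})^2\ge\frac{n\delta_n^2}{2(v_n+\delta_n)}
\ge\frac1{16}\min\bigl\{H_n(v_n)^2,\sqrt{nv_n}\,H_n(v_n)\bigr\}.
\]
On the other hand, $K_{1/2}\le4K_2$ and the binomial variance give $E[A_n^*(x_n)^2]\le2$ under $Q_n^n$. By \eqref{eq:tri} and \eqref{eq:crit}, $A_n(x_n)^2/l_n\to\infty$ in probability. Both $(0,x_n]$ and $(x_n,1)$ have $Q_n$-mass at least $(1-\varepsilon_n)v_n$, so $x_n\in J_n$ with probability tending to $1$. On this event $nS_n(s)\ge\gamma_sA_n(x_n)^2$ by \eqref{eq:dom}. As $r_n/l_n\to1$, both claims follow.
\end{proof}

The remaining proofs use two textbook inequalities. If $Q_n$ has a density $f_n$ and $\eta_n^2=\int_0^1(\sqrt{f_n}-1)^2\dd x$, then the minimal sum of error probabilities satisfies
\begin{equation}\label{eq:hell}
1-\sqrt n\,\eta_n\le e_n\le\exp(-n\eta_n^2/2).
\end{equation}
This is the usual comparison of the variational and the Hellinger distance for product measures, see \cite[Section 2]{S}. Hardy's inequality \cite[Theorem 327]{HLP} states that for measurable $g\ge0$
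\begin{equation}\label{eq:hardy}
\int_0^\infty\Bigl(\frac1x\int_0^xg(y)\dd y\Bigr)^2\dd x\le4\int_0^\infty g(x)^2\dd x .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:no}]
The singular part of $Q_n$ is carried by a Lebesgue null set. By contiguity the sample avoids this set with probability tending to $1$. Conditioning on that event leaves the sample i.i.d.\ and changes all probabilities by $o(1)$. So we may assume that $Q_n$ has a density $f_n$. Contiguity also rules out $e_n\to0$ along a subsequence. By \eqref{eq:hell}, therefore, $n\eta_n^2\le L$ for some constant $L$.

\begin{center}\underline{1. The drift is square summable over the blocks}\end{center}
We claim that
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\,\sup_{B_j}\Delta_n^2=O(1).
\end{equation}
Let $g=|\sqrt{f_n}-1|$ on $(0,1)$ and $g=0$ elsewhere. The triangle inequalities in $L^2(0,x)$ and $L^2(x,1)$ give $\Delta_n(x)^2\le2n\int g^2\le2L$, which settles the term $j=0$. From $|f_n-1|\le2g+g^2$ we get
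\[
|G_n(x)-x|\le W(x)=2\int_0^xg(y)\dd y+\frac Ln .
\]
Let $j\ge1$ and $x\in B_j$ with $x\le1/2$. Since $K_{1/2}\le4K_2$ and $W$ is nondecreasing,
\[
\Delta_n(x)^2\le\frac{4nW(x)^2}x\le\frac{8nW(a_j)^2}{a_j}\le16n\int_{a_j}^{a_{j+1}}\frac{W(y)^2}{y^2}\dd y .
\]
By \eqref{eq:hardy} we have $n\int_{1/n}^\infty W(y)^2y^{-2}\dd y\le32L+2L^2$. Summing over $j$, and treating $x>1/2$ by reflection, we obtain \eqref{eq:sum}.

\begin{center}\underline{2. Removing the drift}\end{center}
Let $E_n$ be the union of the blocks with $\sup_{B_j}\Delta_n>l_n^{-3/4}$. By \eqref{eq:sum} there are $O(l_n^{3/2})$ of them. Lemma \ref{lem:prob}(a) and $K_{1/2}\le4K_2$ show that $\sup_{E_n}A_n=o_P(\sqrt{l_n})$ under $P_0^n$. By contiguity the same is true under $Q_n^n$, under which we work from now on. Since $\Delta_n$ is bounded, \eqref{eq:tri} yields
\begin{equation}\label{eq:split}
\sup_{E_n}(A_n+A_n^*)=o_P(\sqrt{l_n}),\qquad |A_n-A_n^*|\le l_n^{-3/4}\ \text{ outside }E_n .
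\end{equation}
As $G_n$ is continuous, $\sup_{J_n}(A_n^*)^2$ almost surely equals the statistic $nS_n(1/2)$ of the uniform sample $G_n(X_{n,1}),\dots,G_n(X_{n,n})$. So Theorem \ref{thm:null} gives
\[
\sup_{J_n}(A_n^*)^2-r_n\overset{\mathrm d}{\longrightarrow}Y,\qquad\text{in particular}\qquad
\sup_{J_n}A_n^*=(1+o_P(1))\sqrt{l_n}.
\]
By \eqref{eq:split}, with probability tending to $1$, removing $E_n$ from $J_n$ changes neither $\sup_{J_n}A_n^*$ nor $\sup_{J_n}A_n$, and these two suprema differ by at most $l_n^{-3/4}$. Their squares then differ by $O_P(l_n^{-1/4})$. This proves \eqref{eq:limit} under $Q_n^n$ for $s=1/2$. Finally, $nS_n(s)-nS_n(1/2)\to0$ in $P_0^n$-probability by Theorem \ref{thm:null}, hence in $Q_n^n$-probability by contiguity.
\end{proof}

This completes the proof of the main result. It remains to derive the applications.

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
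For both values of $q$, the map $u_n$ is a decreasing bijection from $[t_n,\infty)$ onto $(0,1/2]$ with
\[
u_n(t)\le n^{-t^q},\qquad -u_n'(t)=b_nn^{-t^q},
\]
where $b_n=\log n$ for $q=1$ and $b_n=\sqrt{(\log n)/\pi}$ for $q=2$. All integrals over $t$ below arise from the substitution $x=u_n(t)$. Put $\delta=|\beta-\beta^*|/2$ and let $n$ be large.

\begin{center}\underline{The case $\beta<\beta^*$}\end{center}
By \eqref{eq:low} and $b_n\to\infty$,
\[
\int_0^{1/2}\bar m_n(x)\sqrt{\frac n{\max\{x,1/n\}}}\dd x\ge b_n\int_{t_n}^\infty n^{\psi_n(t)}\dd t\ge n^{\beta+\delta}.
\]
Choose the integer $k$ with $\log n\le n2^{-k}<2\log n$. Split $(0,1/2]$ into $(0,2^{-k}]$ and the intervals $(2^{-j-1},2^{-j}]$, $1\le j<k$. One of these $k=O(\log n)$ intervals contributes at least $n^{\beta+\delta}/k$ to the integral. Let $v_n$ be its right endpoint. Then $nv_n\ge\log n$, and $v_n\le2(\log n)\max\{x,1/n\}$ for all $x$ in that interval. Hence
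\[
H_n(v_n)\ge n^{-\beta}\sqrt{\frac n{v_n}}\Bigl(\int_0^{v_n}\bar m_n(x)\dd x-2v_n\Bigr)
\ge\frac{n^\delta}{k\sqrt{2\log n}}-2n^{1/2-\beta},
\]
and Theorem \ref{thm:full} applies.

\begin{center}\underline{The case $\beta>\beta^*$}\end{center}
The density $f_n=1+\varepsilon_n(m_n-1)$ satisfies
\[
(\sqrt{f_n}-1)^2\le\min\{(f_n-1)^2,|f_n-1|\}\le\varepsilon_n^2+\min\{\varepsilon_n^2m_n^2,\varepsilon_nm_n\}.
\]
Using the first entry of the last minimum for $t\le1$ and the second for $t>1$, we get
\[
n\eta_n^2\le n^{1-2\beta}+2b_n\int_{t_n}^1n^{2(\psi_n(t)-\beta)}\dd t+2b_n\int_1^\infty n^{\psi_n(t)-\beta}\dd t .
\]
In view of \eqref{eq:hell} we must show that this tends to $0$. By \eqref{eq:up}, $\psi_n-\beta+\delta\le0$ a.e., so the range $t\le M$ contributes $O(b_nn^{-\delta})$. Under (ii) the range $t>M$ contributes at most $2b_nn^{-\delta}/\lambda_n\to0$. Under (i) we compare with a smaller sample size as in \cite{D}, but a fixed one is enough. Choose $k\ge2$ such that $\psi_n\le\psi_k+1$ on $[M,\infty)$ for all $n\ge k$. Then, a.e.\ on $[M,\infty)$,
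\[
n^{\psi_n-\beta+\delta}\le k^{\psi_n-\beta+\delta}\le k^{\psi_k+1-\beta+\delta}.
\]
The right side is integrable, because $b_k\int_M^\infty k^{\psi_k(t)-1}\dd t\le\int_0^{1/2}\bar m_k(x)\dd x\le1$. So the range $t>M$ contributes $O(b_nn^{-\delta})$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
For $0<\vartheta\le1$ we have $|e^{\vartheta T}-1|/\vartheta\le|T|+e^{2T}\in L^2(P_0)$. By dominated convergence, $(e^{\vartheta T}-1)/\vartheta\to T$ in $L^2$ as $\vartheta\searrow0$. Normalizing, and writing $T_0=T-\int T\dd P_0$, we find for the density $f_n$ of $Q_n$ that
\begin{equation}\label{eq:L2}
n^{\beta+r}(f_n-1)=(m_n-1)/\vartheta_n\to T_0\quad\text{in }L^2(P_0).
\end{equation}

(a) Since $\sigma>0$, there is $x\in(0,1)$ with $\int_0^xT_0\dd P_0\ne0$. For $v=\min\{x,1-x\}$, \eqref{eq:L2} shows that $H_n(v)$ is of exact order $n^{1/2-\beta-r}$. Apply Theorem \ref{thm:full} with $v_n=v$.

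(b) Dividing \eqref{eq:L2} by $\sqrt{f_n}+1$ gives $\sqrt n(\sqrt{f_n}-1)\to T_0/2$ in $L^2$. Under this condition the log-likelihood ratio $\Lambda_n=\sum_i\log f_n(X_{n,i})$ converges in distribution under $P_0^n$ to $\sigma Z-\sigma^2/2$, see \cite[Lemma 3.10.11]{VW}. Consequently,
\[
e_n=E_{P_0^n}\min\{1,e^{\Lambda_n}\}\to E\min\{1,e^{\sigma Z-\sigma^2/2}\}=2P(Z>\sigma/2).
\]
Since $Ee^{\sigma Z-\sigma^2/2}=1$, Le Cam's first lemma gives contiguity, and Theorem \ref{thm:no} applies.

(c) By \eqref{eq:L2}, $n\eta_n^2\le n\int(f_n-1)^2\dd P_0\to0$. Now use \eqref{eq:hell}.
\end{proof}

\end{document}
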